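# Cascade Size Distributions: When Sampling Is Optimal and How to Beat It on Every Undirected Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulating the Independent Cascade Model yields its cascade size distribution on a sparse network with $N$ nodes in about $N^2$ steps. We show that whether this can be improved depends on the symmetry of the links. On every undirected network with $m$ links, arbitrary weights and arbitrary seed probabilities, we compute the whole distribution with vanishing total variation error in time $\tilde O(m)+O(N^{1.542})$. No assumption is made on degrees, loops or distance from criticality. On directed networks, even sparse acyclic ones, a small constant error requires time $N^{2-o(1)}$ under the randomized Strong Exponential Time Hypothesis.

## Introduction

The Independent Cascade Model (ICM) is a standard description of epidemics and information spreading. Its outcome can be broadly distributed even on large networks, so risk assessment needs more than the mean. Burkholz and Quackenbush (2021) therefore sought to compute the full cascade size distribution more efficiently than by sampling. Their message passing algorithm is exact on trees and takes $O(N^2)$ steps. Its extension to other networks has no error bound.

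Sampling has one, but it must estimate $N+1$ probabilities. In general this takes of order $N$ simulations, each of which may visit the whole network. We ask whether any method is both accurate on all networks and polynomially faster.

### The Independent Cascade Model

A network has $N$ nodes and $m$ links. Node $i$ is a seed with probability $p_i$. A newly active node $i$ has one chance to activate each neighbor $j$ and succeeds with probability $w_{ij}$. All trials are independent. The network is *undirected* if $w_{ij}=w_{ji}$ throughout.

Let $X$ be the final number of active nodes and $P(x)=\mathbb P(X=x)$. The *error* of a random estimate $\hat P$ is $\mathbb E\sum_x|\hat P(x)-P(x)|$. Arithmetic, elementary functions and uniform random numbers have unit cost.

### Contributions

Our main result is an algorithm, Branching Contraction, with error $o(1)$ on every undirected network and run time $\tilde O(m)+O(N^{1.542})$ (Theorem 1). The exponent improves to $3/2+o(1)$ if very small probabilities have little total mass. To our knowledge, this is the first polynomial improvement on $N^2$ that holds for all sparse undirected networks. The same computation gives activation probabilities conditional on the cascade size.

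We also show that symmetry cannot be dropped: on sparse directed networks, sampling is conditionally optimal (Theorem 2). The hard instances need small seed probabilities (Proposition 3).

### Related Literature

Cascade size distributions on trees are computed by Burkholz (2019) and Burkholz and Quackenbush (2021). Most other algorithms target the mean or a single probability. Examples are exact influence computation for bounded pathwidth (Nakamura and Nishino 2026) and relative approximation of a connection probability in time $\tilde O(m+N^2)$ on undirected graphs (Feng, Fu, and Guo 2026). Our Lemma 1 is a version of the sparsification in the latter work.

We combine two known techniques. Recursive contraction (Karger and Stein 1996) underlies fast algorithms for the probability that a network disconnects (Karger 2020; Cen et al. 2024). Their variance bounds rest on near-minimum cuts, whereas we need all $N+1$ nonmonotone events $\{X=x\}$. The second technique, binomial reweighting along a chain of configurations, is due to Newman and Ziff (2000).

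Our analysis uses the Littlewood–Offord bound (Erdős 1945), the entropy proof of Chang's inequality (Impagliazzo, Moore, and Russell 2014), and the truncation familiar from soft covering (Cuff 2013). Lemma 6 is a hypercontractive estimate. Such estimates fail for general Poisson functionals. Nourdin, Peccati, and Yang (2019) recover them under monotonicity, while we bound the jumps.

Borassi (2016) proved a quadratic lower bound for computing all reachable set sizes exactly. We make his construction robust to error with codes and polynomial self-reduction, as used for orthogonal vectors by Ball et al. (2017).

## Motivation: Why should sampling be wasteful?

Consider a star with a seeded center and weights $1/2$. One simulation returns one size. Adding the leaves in random order costs the same and returns about $\sqrt N$ likely sizes, each with a known binomial weight.

Now consider a path seeded at one end, whose links fail with probability $1/N$. Let a link fail when two independent tests fail, each with probability $N^{-1/2}$. After the first tests, all but about $\sqrt N$ links can be contracted, and the second tests can be repeated cheaply.

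We show that every undirected network offers a mixture of these two savings: a cascade that cannot be contracted has many pendant pieces.

## Algorithmic approach

Throughout, $N$ is large and
$$\ell=\ln N,\quad L=\ell^8,\quad \lambda=e^{-\ell^{2/3}},\quad \Delta=e^{\ell^{3/4}},\quad \tau=1/\lceil\ell^3\rceil .$$
We write $a\lesssim b$ for $a\le N^{o(1)}b$, and "w.h.p." for probability $1-N^{-\omega(1)}$. All proofs are in the supplement.

### Percolation with three colors

Join a new *root* to each node $i$ with probability $p_i$. A cascade needs to test each link in at most one direction. On an undirected network, the active set is therefore distributed as the root's component in bond percolation.

Give an edge of probability $w$ the *rate* $c=\min\{-\ln(1-w),\ell^2\}$ and a Poisson$(c)$ number of *points*. It is open if it carries a point. The cap changes $P$ by $N^{-\omega(1)}$. Nodes have mass one and the root has mass zero. Contraction adds masses and deletes loops.

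**Lemma 1.** *In expected time $\tilde O(m+N)$, vertices can be contracted so that the total rate is $\tilde O(N)$ and, w.h.p., $P$ changes by $N^{-\omega(1)}$.*

After this step, call an edge with $c_e<1/L$ a *weak link*. Replace it by a Poisson number of parallel *copies* of rate $1/L$, with mean $\nu_e=c_e/(1-e^{-1/L})$. This preserves $P$. From now on, copies count as edges and weak links do not. All edges have rate at least $1/L$, and their expected number is $\tilde O(N)$.

Color each point red with probability $\lambda$ and black otherwise. Add auxiliary blue points at rate $\lambda c_e$. We use the following terms.

- An *atom* is a component of the black points.
- $K$ is the root's component under black and red points. Its mass is $X$, and it consists of $A$ atoms.
- A point is *external* if its ends lie in different atoms. $Y$ counts the external points with an end in $K$.
- An edge or weak link is *relevant* if its ends lie in different atoms and at least one is in $K$.
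- A *coin* is an atom without the root that meets exactly one external point, whose other end is in $K$. It takes the color of that point. $D$ counts the red coins.

Note that $D+1\le A\le Y+1$.

### Coins

**Intuition.** Coins play the role of the star's leaves. A red coin belongs to the cascade, a blue coin does not, and nothing else depends on its color.

**Lemma 2.** *Recoloring coins preserves the set of coins, the value of $Y$, and the other atoms of $K$. Select $k$ coins by a rule that ignores coin colors, and condition on everything except their colors. These colors are then independent and fair, and each value of $X$ has probability at most $(k+1)^{-1/2}$.*

The *total rate* of an edge includes all three colors. Let $\deg v$ be the total rate at $v$ and $\operatorname{vol}(U)=\sum_{v\in U}(1+\deg v)$. The volume measures the cost of exploring $U$.

**Lemma 3.** *Consider Poisson points on a network with at most $N+1$ vertices. Suppose that the red and blue rates of each edge are equal and lie between $\lambda/2$ and $\ell^{-2}$ times its total rate. Suppose also that every vertex set $U$ spans total rate at most $\sigma|U|+Z$, where $0\le\sigma\le\ell$. Then w.h.p.*
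$$\operatorname{vol}(K)\le\lambda^{-2}\big(e^{2\sigma}(D+1)+Z\big).$$

### Contracting the dense core

**Intuition.** By Lemma 3, exploring sparse regions is paid for by coins. Dense regions shrink quickly under contraction. We separate the two repeatedly.

We maintain a subgraph, the *core*. Let $r_e$ be the black rate of $e$ that is still unrevealed, and $r(S)$ its sum over core edges inside $S$. A *round* with threshold $\sigma$ has two steps.

1. Choose a set $S$ of core vertices that maximizes $r(S)-(\sigma+1)|S|$ up to an additive $1$. Restrict the core to $S$. The vertices and edges that leave it are *frozen* for good.
2. On each core edge, reveal black points at rate $(1-e^{-\tau})r_e$ and replace $r_e$ by $e^{-\tau}r_e$. Contract the edges that received a point.

After $j$ rounds, the *time* is $u=j\tau$. The unrevealed points are again independent and Poisson. Rates and volumes in the contracted network refer to these points.

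**Lemma 4.** *Let $0\le\sigma\le\ell/2$ and $0<u\le2\ell^{0.6}$. At time $u$:*

*(a) The color condition of Lemma 3 holds, and the frozen edges inside any set $U$ have total rate at most $(\sigma+3)|U|$.*

*(b) In expectation, the core has $O(Ne^{-\sigma u})$ vertices and total rate $O(\ell^3Ne^{-\sigma u})$.*

This gives a structural fact about every undirected network.

**Lemma 5.** *W.h.p., $Y+1\le\Delta(D+1)$ and the rates $c_e$ of the relevant edges sum to at most $\Delta A$.*

For each power of two $d\le N$, define
$$f_x=\mathbf 1\{X=x,\ d\le Y+1<2d,\ D+1\ge d/\Delta\},\qquad \mu_x=\mathbb Ef_x,\qquad \theta=2\sqrt{\Delta/d}.$$
The red and blue rates sum to $o(N)$ w.h.p., so $Y<N$ w.h.p. By Lemma 5, the vectors $\mu$ add up over $d$ to $P$, up to $N^{-\omega(1)}$. We therefore fix $d$ and estimate $\mu$. By Lemma 2,
$$\mathbb E[f_x\mid\text{copies and black points}]\le\theta. \tag{1}$$

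A contracted network can be reused only if it has not revealed too much about $X$. Put $\kappa(u)=\exp(-(1+\ell^{-1/4})u)$.

**Lemma 6.** *Let $g\in[0,1]$ depend only on which edges of the initial core carry black points. Let $M_u$ be its conditional mean at time $u\le2$. Then*
$$\mathbb E\big[M_u\mathbf 1\{M_u>\Delta M_0^{\kappa(u)}\}\big]\le e^{-\ell^{1/4}}M_0 .$$

### Weak links

**Intuition.** Learning that a weak link has a copy can almost determine $X$. We use a pilot run to find the links for which this may happen, and redraw their copies in every simulation.

Let $\gamma=2/(3+\ln2)<0.5416$ and set
$$T=(N/d)^{\gamma},\qquad \xi=1/T .$$
The *pilot* draws $\lceil T\ell^2\rceil$ complete configurations and keeps each with probability $d/(d+A)$. A weak link is *exposed* if it is relevant in a kept configuration. A *pool* is a fresh draw of the copies of all unexposed weak links, without their points.

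We say that the input has *few weak links* if its probabilities $w_{ij}$ and $p_i$ below $1/L$ sum to at most $\sqrt N$. In that case we skip the pilot, declare all weak links exposed, and instead set
$$T=(N/d)^{1/2},\qquad \xi=1/T^2 .$$
In both cases, $N/T\le Td$ and $1/(N\theta)\le\xi\le1$.

**Lemma 7.** *The pilot takes expected time $\tilde O(m+TN)$. The copies of exposed links have expected total rate $O(\ell^2\Delta Td)$. W.h.p., for all $x$,*
$$\mathbb E[f_x\mid\text{pilot and pool}]\le3(\mu_x+\theta\xi).$$

### Branching Contraction

Put $\sigma=\frac12\ln T$ and $J=2/\tau$. Let $\kappa_j=\kappa(j\tau)$ for $j\le J$ and $\kappa_{J+1}=0$. Let $b_j$ be the least power of two with
$$b_j\ge\Delta^2N\theta\,\xi^{\kappa_j}.$$
After the pilot, we grow a forest with $b_j$ states at level $j$.

- Each state at level $0$ draws an independent pool. Its core contains all vertices and all edges except the copies of exposed links, which are not drawn yet.
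- For $1\le j\le J$, each state at level $j-1$ has $b_j/b_{j-1}$ children. Each child performs one independent round.
- Each state at level $J$ has $b_{J+1}/b_J$ independent leaves.

With the budget $B=\Delta^4Td$, a leaf computes a vector $h$ as follows.

1. Draw the copies of the exposed links. Explore $K$, drawing the unrevealed points at a vertex when it is first visited. Return $0$ as soon as the volume would exceed $B$, or if $Y+1\notin[d,2d)$.
2. Call an atom *small* if its volume is at most $2\Delta B/d$. Explore the atom behind each blue point leaving $K$, as long as it stays small. This finds all small coins, say $k$ of them. Return $0$ if $k+1<d/(2\Delta)$.
3. Order the small coins at random. Let $\omega^i$ be the configuration with the first $i$ of them red and the others blue. Return the sparse vector
$$h_x=\sum_{i=0}^k\binom ki2^{-k}f_x(\omega^i).$$

We average $h$ over the leaves and add these averages over $d$ to obtain $\hat P$.

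### Algorithmic complexity

Let $\varepsilon_N=\exp(-(\ln N)^{1/5})$.

**Theorem 1 (undirected networks).** *On every undirected network, Branching Contraction has error at most $\varepsilon_N$ and expected run time*
$$\tilde O(m)+N^{1+2/(3+\ln2)+o(1)}.$$
*With few weak links, the expected run time is $\tilde O(m)+N^{3/2+o(1)}$.*

**Theorem 2 (directed networks).** *There is an absolute constant $\varepsilon_0>0$ with the following property. Under the randomized Strong Exponential Time Hypothesis (SETH), no algorithm has error at most $\varepsilon_0$ and expected run time $O(N^{2-\delta})$ for any $\delta>0$. This holds already for acyclic networks with $m\le N$, $w_{ij}\in\{0,1\}$ and $\sum_ip_i\le1$.*

**Proposition 3 (frequent seeds).** *On every directed network with all $p_i\ge p>0$, error $\varepsilon_N$ can be reached in time $\lesssim(m+N)\sqrt{N/p}$.*

### Conditional activation probabilities

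Activation probabilities given the size are ratios of the joint probabilities below to $P(x)$. Each node's vector is obtained in time almost linear in its length.

**Corollary 4.** *After the computation of Theorem 1, for any given node $i$, the vector $\big(\mathbb P(i\text{ is active},X=x)\big)_x$ can be estimated with error $\varepsilon_N$ in additional time $N^{1+o(1)}$.*

## Discussion

Tree-likeness is not needed to beat sampling. Symmetry of the links suffices, and under SETH it cannot simply be removed.

The result is asymptotic. Its subpolynomial factors are large, and we make no claim about practical speed. The error is additive, so very rare sizes are not estimated to relative accuracy. Whether almost linear time is possible on all undirected networks remains open.

## Supplementary material

### Proof of Lemma 1

We use a bound of Karger, Klein, and Tarjan (1995):

(C) *If a network on $n$ vertices receives points at rates $tc_e$, the rates $c_e$ of the edges between different components have expected sum at most $n/t$.*

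Indeed, as $t$ grows, this sum is nonincreasing and is the rate at which components merge. There are fewer than $n$ mergers.

Draw $k=\lceil\ell^2\rceil$ samples at rates $c_e/k$, and identify vertices that are connected in all of them. By (C), the remaining rate has mean at most $k^2(N+1)$. Repeat until it is at most twice that.

A pair that one sample connects with probability at most $1/2$ is identified with probability $O(2^{-k})$. Any other pair is disconnected at the full rates with probability at most $2^{-k}$. A union bound over pairs finishes the proof. ∎

### Proof of Lemma 2

The atom at the other end of a coin's point contains the root or meets a second external point. Otherwise it could not lie in $K$. Thus it is never a coin. Recoloring a coin only adds it to $K$ or removes it, and its point keeps an end in $K$. This proves the invariance.

Red and blue have equal rates, so the selected colors are independent and fair. Generate them by ordering the coins at random and making the first $\operatorname{Bin}(k,1/2)$ red. Coins have positive mass, so $X$ increases strictly along this order. Finally, $\binom ki2^{-k}\le(k+1)^{-1/2}$. ∎

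### Proof of Lemma 3

Explore $K$ depth first. Always reveal black and red rate at the most recently discovered vertex that has any left, and pause at each point. Let $W$ be the number of vertices in $K$.

Rate spent on edges to undiscovered vertices produces discoveries as a unit Poisson process. W.h.p. this rate is therefore at most $2W+\ell^2$. It includes the entire boundary of $K$, and the blue rates at most double it. Hence
$$\sum_{v\in K}\deg v\le(2\sigma+4)W+2Z+2\ell^2. \tag{2}$$
If $W\le Z+\ell^2$, we are done. Otherwise the average degree is at most $2\sigma+6$, so at least $W/(2\sigma+7)$ vertices of $K$ have degree at most $2\sigma+7$.

Call the discovery of such a vertex a *success* if the discovering point is red and the vertex has no further black or red point. Given the past, this has probability at least $\frac\lambda2e^{-2\sigma-7}$. The outcome is settled by the time of the next discovery. By Chernoff's bound and a union bound over the number of trials, w.h.p. there are at least
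$$\frac\lambda4e^{-2\sigma-7}\Big(\frac W{2\sigma+7}-1\Big)-\ell^2$$
successes.

Blue points are independent of the search, and each successful vertex has blue degree $o(1)$. W.h.p., the number of these vertices that meet a blue point is at most half of them plus $\ell^2$. The others are red coins. Thus $W=O(\ell^3\lambda^{-1}e^{2\sigma}(D+1))$, and (2) gives the claim. ∎

### Proof of Lemma 4

(a) Each edge retains black rate at least $e^{-u}(1-\lambda)c_e$. Its red share therefore lies between $\lambda/2$ and $2\lambda e^u\le\ell^{-2}$.

Fix a round, and let $F$ be the vertices of $U$ frozen in it. The edges inside $U$ frozen in this round have an end in $F$ and lie inside $S\cup F$. By the choice of $S$, their black rate is at most $r(S\cup F)-r(S)\le(\sigma+2)|F|$. The sets $F$ of different rounds are disjoint. Summing over rounds and adding the red and blue shares gives (a).

(b) By the choice of $S$, the core edges meeting any $U\subseteq S$ have black rate at least $\sigma|U|$. Let the revealed fraction grow continuously from $0$ to $t=1-e^{-\tau}$. After $i$ mergers, at least $|S|-2i$ vertices are untouched, so mergers occur at rate at least $\sigma(|S|-2i)$. The expected number of vertices left is therefore at most
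$$|S|\frac{1+e^{-2\sigma t}}2=|S|e^{-\sigma t}\cosh(\sigma t)\le|S|\exp\Big(-\sigma\tau+\frac{(\sigma+\sigma^2)\tau^2}2\Big).$$
Over $u/\tau$ rounds, the second terms sum to at most $1$. This bounds the number of vertices, and (C) applied to the last round bounds the rate. ∎

### Proof of Lemma 5

Condition on all copies. For the analysis only, put every edge in the core and run rounds with $\sigma=\sqrt\ell$ until time $\lceil\ell^{0.6}\rceil$. By Lemma 4(b), the core is then empty w.h.p. Contracting black points does not alter atoms or coins. Lemmas 3 and 4(a) thus give
$$\operatorname{vol}(K)\le\lambda^{-2}e^{2\sqrt\ell+6}(D+1).$$
Every relevant edge survives with its red rate, so it contributes at least $\lambda c_e$ to $\operatorname{vol}(K)$. W.h.p. every vertex $v$ meets at most $\ell^2(1+\deg v)$ unrevealed points, so $Y\le\ell^2\operatorname{vol}(K)$. Both claims follow, since $D+1\le A$. ∎

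### An entropy inequality

Let $\omega$ have independent Poisson counts $n_e$ with means $r_e$, possibly with independent marks and other independent randomness. Let $0\le g\le G$ have mean $M>0$, and put $R_e=\mathbb Eg(\omega+e)/M$. With $\varphi(R)=R\ln R-R+1$,
$$\sum_er_e\varphi(R_e)\le\ln(G/M). \tag{3}$$
To see this, note that $\Lambda=\prod_eR_e^{n_e}e^{-r_e(R_e-1)}$ has mean one. Under the law with density $g/M$, the count $n_e$ has mean $r_eR_e$. The left side of (3) is the mean of $\ln\Lambda$ under that law. By Jensen's inequality, it is at most $\ln(\mathbb E[g\Lambda]/M)\le\ln(G/M)$.

### Proof of Lemma 6

Run the rounds continuously. A point is revealed on a core edge at the current rate $r_e$ and multiplies the martingale $M_u$ by $R_e$. Since $g$ depends only on whether $e$ has a black point,
$$R_e\le1/(1-e^{-r_e})\le10L .$$
Let $\eta=\ell^{-1/4}$ and $a=a(u)=\ell^{-1/2}/\kappa(u)$, so that $a'=(1+\eta)a$. While $M_u>0$, the drift of $M_u^{1+a}$ is
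$$M_u^{1+a}\Big[\sum_er_e\psi(R_e)-a'\ln\frac1{M_u}\Big],\qquad\psi(R)=R^{1+a}-1-(1+a)(R-1).$$
Both $\psi$ and $\varphi$ vanish at $1$, as do their derivatives. On $(0,10L]$,
$$\psi''/\varphi''=a(1+a)R^a\le(1+\eta)a .$$
Hence $\psi\le a'\varphi$, and the drift is nonpositive by (3). Thus $\mathbb EM_u^{1+a(u)}\le M_0^{1+a(0)}$. Dividing by $(\Delta M_0^{\kappa(u)})^{a(u)}$ bounds the expectation in the lemma by $M_0\Delta^{-a(u)}\le M_0e^{-\ell^{1/4}}$. ∎

### Proof of Lemma 7

With few weak links, the pool is empty and the exposed rate is $O(\sqrt N)=O(Td)$. So consider the general case.

**The pilot.** In each kept sample, label a vertex by its atom if it lies in $K$, and by a blank otherwise. A weak link is exposed exactly when its ends have different label sequences. Refining the resulting partition costs $\tilde O(N)$ per sample, and the links are scanned once.

For a weak link $e$, put
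$$s_e=\mathbf 1\{e\text{ is relevant}\}\,\frac d{d+A},\qquad q_e=\mathbb Es_e .$$
The number of copies of $e$ without any point has mean at least $\nu_e/2$ and is independent of all points. By Lemma 5, w.h.p. at most $L\Delta A$ copies are relevant. Therefore $\sum_e\nu_eq_e=O(L\Delta d)$.

A link is exposed with probability at most $\lceil T\ell^2\rceil q_e$, which gives the rate bound. Moreover, w.h.p. every link with $q_e>1/T$ is exposed. Fix such a pilot.

**Bounded jumps.** Reveal the copies of the pool at independent uniform times $t\in[0,1]$. Follow the conditional means of all functions
$$g=s_{e'}+1/T\quad(e'\text{ unexposed}),\qquad g=f_x/\theta+1/T .$$
They take values in $[1/T,N]$. Stop when one of these means reaches twice its initial value. Until then, every $s_e$ with $e$ unexposed has conditional mean at most $4/T$.

Let $\omega^+$ arise from the configuration $\omega$ by adding a copy of such a link $e$, conditioned to carry a point. If $e$ is not relevant in $\omega$, none of the functions changes. In any case $A(\omega^+)\ge A(\omega)-1$. So $s_{e'}$ increases by at most $2s_e(\omega)$.

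For $f_x$, consider the $k$ coins of $\omega^+$ that contain neither end of $e$. Recoloring them preserves the conditional law of $\omega$, the value $Y(\omega^+)$, and the relevance of $e$ in $\omega$. If $f_x(\omega^+)=1$, then $k+1\ge\max\{1,d/\Delta-2\}\ge d/(3\Delta)$. Lemma 2 therefore gives, conditionally on the revealed copies,
$$\mathbb E\big[f_x(\omega^+);\,e\text{ relevant}\big]\le\theta\,\mathbb P\big(e\text{ relevant},\,Y(\omega^+)+1<2d\big)\le3\theta\,\mathbb Es_e .$$
The last step uses that $A(\omega)\le2d$ on this event.

Thus each conditional mean $M$ grows by at most $12/T$ when $\omega$ is replaced by $\omega^+$. As $M\ge1/T$, the corresponding ratio satisfies $R_e\le13$.

**Concentration.** A copy carries a point with probability $\pi\le2/L$. Copies of $e$ are revealed at rate $\nu_e$, and each multiplies $M$ by $1+\pi(R_e-1)$. Applying (3) to the unrevealed copies that carry a point gives
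$$(1-t)\sum_e\pi\nu_e\varphi(R_e)\le2\ell .$$
Let $n=\lceil\ell^2\rceil$. We have $(R-1)^2\le26\varphi(R)$ on $[0,13]$, and $(1+y)^n-1-ny\le n^2y^2$ for $|ny|\le1$. Hence the drift of $M^n$ is at most $52n^2\pi\ell M^n/(1-t)$.

Up to $t=1-e^{-\ell^2}$, the coefficient of $M^n$ integrates to $O(\ell^7/L)=o(1)$. By Markov's inequality, a given function causes the stop by then with probability $O(2^{-n})$. There are polynomially many functions, so w.h.p. none does.

W.h.p. no copy arrives later. Conditioning on this raises the means by a factor of at most $1+o(1)$, which proves the claim. ∎

### Proof of Theorem 1

Let $M_j(x)$ be the conditional mean of $f_x$ given a leaf's ancestor at level $j$.

**One leaf.** The configurations $\omega^i$ have distinct sizes. So $\sum_xh_x\le1$, and the test in step 2 gives $h_x\le\theta$.

Smallness does not depend on coin colors. If steps 1 and 2 never returned $0$, Lemma 2 would give $h_x$ conditional mean exactly $M_J(x)$. Returning $0$ only lowers this mean. It loses nothing when $Y+1\notin[d,2d)$, because recoloring preserves $Y$.

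Let $Z$ be the total rate of the final core and the exposed copies. By Lemmas 4(b) and 7, $\mathbb EZ\le\Delta^2Td$. Outside an event of probability $O(1/\Delta)$, we thus have $Z\le\Delta^3Td$, and the conclusions of Lemmas 3 and 5 hold. If then $Y+1\in[d,2d)$, Lemma 4(a) yields
$$\operatorname{vol}(K)\le\lambda^{-2}(2e^6Td+Z)\le B,\qquad D+1\ge d/\Delta .$$
At most $d/(2\Delta)$ red coins fail to be small, so the leaf reaches step 3. Consequently
$$\sum_x|\mu_x-\mathbb Eh_x|=O(1/\Delta). \tag{4}$$

**Truncation.** Put $G_j(x)=\Delta\theta(3\mu_x/\theta+3\xi)^{\kappa_j}$ for $j\le J$, and $G_{J+1}(x)=\theta$. Define
$$\tilde h_x=h_x\mathbf 1\{M_j(x)\le G_j(x)\text{ for all }j\le J\}.$$
Given the pool, let $g$ be $\theta^{-1}$ times the conditional mean of $f_x$ given the black points of the initial core. By (1), Lemma 6 applies to $g$. Together with Lemma 7, it gives
$$\sum_x\mathbb E(h_x-\tilde h_x)\le(J+1)e^{-\ell^{1/4}}+N^{-\omega(1)}. \tag{5}$$

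**Variance.** Condition on the pilot. Leaves in different trees are independent. Two leaves whose last common ancestor is at level $j\le J$ are independent given that ancestor. There $\tilde h_x$ has conditional mean at most $G_j(x)$, so their product has mean at most $\mu_xG_j(x)$. For a leaf paired with itself, the same bound holds with $j=J+1$.

A fraction $1/b_j$ of all ordered pairs share their state at level $j$. The average of $\tilde h_x$ therefore has variance at most $\mu_x\sum_jG_j(x)/b_j$. By concavity and $\xi\ge1/(N\theta)$,
$$\sum_xG_j(x)\le12\Delta N\theta\,\xi^{\kappa_j}\le12b_j/\Delta .$$
By Cauchy–Schwarz, the standard deviations sum over $x$ to at most $\sqrt{12(J+2)/\Delta}$. With (4) and (5), the error for one $d$ is $O(\ell^3e^{-\ell^{1/4}})$. Summing over the $O(\ell)$ values of $d$ gives at most $\varepsilon_N$.

**Implementation.** Choosing $S$ is a minimum cut problem. Connect a source to each core edge with capacity $r_e$, each edge to its ends with infinite capacity, and each vertex to a sink with capacity $\sigma+1$. The additive tolerance lets us round and scale to polynomially bounded integers. For such capacities, maximum flow on $s$ arcs takes deterministic time $s^{1+o(1)}$ (van den Brand et al. 2023, following Chen et al. 2022).

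Up to time $2$, core edges have rate $\Omega(1/L)$. By Lemma 4(b), a state at time $u$ thus costs $\lesssim NT^{-u/2}$ in expectation.

A state stores only the changes to its parent's core. These are the contraction map and, for each affected vertex, its constituents and newly frozen edges with their cumulative frozen rates. By following at most $J=\tilde O(1)$ such records, a leaf can locate a vertex, read its frozen degree, or sample an incident frozen edge.

A leaf lists the core edges and exposed copies explicitly, at expected cost $\lesssim Td$. On first visiting $v$, it draws Poisson$(\deg v)$ incident points and discards those on edges whose points were drawn earlier. It explores volume at most $B$ in step 1 and at most $2d\cdot2\Delta B/d$ in step 2. Step 3 uses prefix sums. So a leaf costs $\lesssim Td$ in expectation.

**Total time.** There are $\lesssim N/\sqrt d$ leaves, with total cost $\lesssim N\sqrt d\,T$. The level at time $u$ costs
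$$\lesssim N^2d^{-1/2}\,\xi^{e^{-u}}\,T^{-u/2}. \tag{6}$$
In the general case, $\xi=1/T$ and $e^{-u}+u/2\ge(1+\ln2)/2$. Since $T^{(3+\ln2)/2}=N/d$, the expression in (6) is at most
$$N\sqrt d\,T=N^{1+\gamma}d^{1/2-\gamma}\le N^{1+\gamma}.$$
With few weak links, $\xi=T^{-2}$ and $2e^{-u}+u/2\ge1$. Then (6) is at most $N^2d^{-1/2}/T=N^{3/2}$, which also equals $N\sqrt d\,T$. There are $\tilde O(1)$ levels and values of $d$. Adding the pilot and Lemma 1 completes the proof. ∎

### Proof of Corollary 4

Store the forest and the results of each leaf. In step 3, multiply $f_x$ by the indicator that the given node lies in $K$. The bias bound (4) is unchanged. The new vector lies between $0$ and $h$, so the truncation and variance bounds also hold.

Only the $O(1+\ell\sqrt k)$ central binomial terms are needed, as the rest have weight $N^{-\omega(1)}$. Since $k<2d$, each of the $\lesssim N/\sqrt d$ leaves costs $\tilde O(\sqrt d)$. ∎

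### Proof of Theorem 2

The notation here is local. Orthogonal Vectors asks whether two sets $\mathcal A,\mathcal B$ of $n$ vectors in $\{0,1\}^{c\log n}$ contain a pair $a\perp b$. Under randomized SETH, for every $\delta'>0$ there is a $c$ for which this cannot be decided in time $O(n^{2-\delta'})$ (Williams 2005). Suppose that the algorithm in the theorem exists for some $\delta<1$. We decide Orthogonal Vectors in time $O(n^{2-\delta/2})$ for every $c$.

Split the coordinates into $k=O(c/\delta)$ blocks, each admitting at most $n^{\delta/4}$ patterns. Fix a prime $r>4k$. For values $z_{i,y}\in\{0,\dots,r-1\}$, indexed by blocks $i$ and patterns $y$, put
$$Q(z)=\sum_{b\in\mathcal B}\prod_{i=1}^kz_{i,b_i}.$$
With $z^a_{i,y}=\mathbf 1\{a_i\perp y\}$, the value $Q(z^a)$ counts the vectors orthogonal to $a$.

**Encoding $n$ evaluations.** Let $z^1,\dots,z^n$ be given. Create a gate $(i,y,t)$ for each block, pattern and $1\le t<r$. Create two targets for each tuple $(b,t_1,\dots,t_k)$, both with links from the gates $(i,b_i,t_i)$. Link source $j$ to the gates with $t>z^j_{i,y}$. It misses exactly $2Q(z^j)$ targets.

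Let $\alpha>0$ be a small absolute constant. Draw independent uniform offsets $o_j\in\{1,\dots,\lceil n/\alpha\rceil\}$ and put
$$v_j=o_j+|\mathcal B|(r-1)^k-Q(z^j).$$
In expectation, at most $\alpha n$ indices share their value with another index.

Encode $j$ as a binary word $\chi(j)$ of length $O(\log n)$, in a code that efficiently corrects an absolute fraction $\beta\in(0,1/2)$ of errors (Justesen 1972). Build one network for each position $s$ of the code. Let $C$ be two plus the number of gates. Add a shared directed path, and link source $j$ into it so that it reaches exactly $C+2v_j+\chi_s(j)$ nodes. The entry point does not depend on $Q(z^j)$.

Seed each source with probability $\alpha/n$ and no other node. After padding with isolated nodes, $m\le N=O(n^{1+\delta/4})$.

**Decoding.** Source $j$ is the only seed with probability $\pi\ge\alpha/(2n)$. Several seeds occur with probability at most $\alpha^2$. Take $\varepsilon_0=\alpha^2$. On positive sizes, the algorithm's output is then within expected $\ell_1$ distance $2\alpha^2$ of the ideal vector that puts mass $\pi$ on $C+2v_j+\chi_s(j)$ for each $j$.

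For each $v$, inspect the two sizes $C+2v$ and $C+2v+1$. If their estimated mass, averaged over $s$, is at least $\pi/2$, read bit $s$ from the larger of the two entries. Decode the word to an index $j$ and report $v_j=v$.

Call $v$ *clean* if at most one $v_j$ equals it and the average deviation from the ideal vector on its two sizes is below $\beta\pi$. A wrong bit requires deviation at least $\pi$. So a clean $v_j$ is reported correctly, and other clean values are ignored. The expected number of unclean values is $O(\alpha n/\beta)$, and each causes at most one false report.

For small enough $\alpha$, at most $n/100$ evaluations therefore fail in expectation. If the $z^j$ are independent and uniform and we permute them at random first, each fails with probability at most $1/100$.

**Removing the errors.** For each $a$, draw an independent uniform direction $\rho^a$ over $\mathbb F_r$. For each $t\ne0$, the points $(z^a+t\rho^a)_a$ are independent and uniform, so we can evaluate $Q$ on them as above.

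Modulo $r$, the function $t\mapsto Q(z^a+t\rho^a)$ is a polynomial of degree at most $k$. With probability at least $9/10$, at most a tenth of its $r-1$ computed values are wrong. They then determine the polynomial, and hence $Q(z^a)\bmod r$. Majority over $O(\log n)$ repetitions gives these residues for all $a$.

Finally, delete each vector of $\mathcal B$ with probability $1/2$ beforehand. A positive count then becomes nonzero modulo $r$ with probability at least $1/2$. A constant number of repetitions decides the instance in time $\tilde O(n^{(1+\delta/4)(2-\delta)})=O(n^{2-\delta/2})$. ∎

### Proof of Proposition 3

Generate part of the seeds by $I\sim\operatorname{Poisson}(pN)$ uniform choices of nodes. This seeds each node independently with probability $1-e^{-p}\le p_i$. Further independent seeds make up the difference.

Draw the further seeds, all link trials, and a sequence of $3N$ uniform nodes. Let $X_i$ be the cascade size when the first $i$ of these nodes are added. One incremental search computes all $X_i$ in time $O(m+N)$. The vector $h_x=\sum_i\mathbb P(I=i)\mathbf 1\{X_i=x\}$ has mean $P$, up to $e^{-\Omega(N)}$.

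While $X_i=x<N$, the next node increases the size with probability $(N-x)/N$. Also $\mathbb P(I=i)\le(pN)^{-1/2}$. So w.h.p.
$$h_x\le G(x):=\ell^2\sqrt{N/p}\,/(N-x)\qquad\text{for all }x<N,$$
and we put $G(N)=1$. As above, the average of $b$ independent vectors has error at most $(\sum_xG(x)/b)^{1/2}+N^{-\omega(1)}$. Since $\sum_xG(x)=\tilde O(\sqrt{N/p})$, the claim follows. ∎
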